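# Misleading Bayes Factors in Systems of Stochastic Differential Equations: A Sharp Bound over All Numbers of Individuals and All Time Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes factor comparing two systems of stochastic differential equations (SDEs) with random effects depends on the number $n$ of individuals and on the length $T$ of the time domain. If one of these is fixed, the probability that the other can be chosen so as to favour the false model by a factor $x$ is at most $1/x$. We ask what this probability becomes when both can be chosen.

For independent and identically distributed (iid) individuals, with $n\le N$, $T$ unrestricted and $x\ge4$, we prove that it is at most $(1+\log x\log N)/x$, whatever the drift functions and priors. Every iid comparison with a bounded drift-to-diffusion ratio attains this bound asymptotically, constant included. For such comparisons the largest Bayes factor, divided by $\log N\log\log N$, has a Fréchet limit, and its almost sure growth obeys an exact integral test. A law of the iterated logarithm holds without any moment condition.

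In the non-iid set-up the worst case is exactly $1-(1-1/x)^N$. Listing the individuals in random order restores the logarithmic bound.

## 1 Introduction

SDEs with random effects describe individuals who evolve in continuous time by a common mechanism, each with its own parameters; see Delattre et al. (2013). Maitra and Bhattacharya (2015a,b) allowed time-dependent covariates to multiply the drift, and proposed selecting the covariates and the drift function by Bayes factors. The central object of their second article, henceforth MB, is the product
$$\tilde I_{n,T}=\prod_{i=1}^n I_{i,T},$$
where $I_{i,T}$ is the Bayes factor of a false model against the true one for the $i$-th individual observed on $[0,T]$. MB study its exponential decay, letting first $n$ and then $T$ tend to infinity. For other consistency results see Chib and Kuffner (2016) and Chatterjee et al. (2020).

A limit theorem does not say how large $\tilde I_{n,T}$ can be elsewhere in the $(n,T)$-quadrant. This matters because a common time domain must often be cut out of records of unequal length. One can keep a few individuals for a long time or many individuals for a short time, and the choice may be made after seeing the data. We therefore ask:

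> How much evidence for the false model can be obtained by choosing both $n$ and $T$?

With one free index the answer is classical. By Ville's (1939) inequality, a Bayes factor against the true model ever reaches $x$ with probability at most $1/x$. This is the universal bound on misleading evidence of Royall (2000), and it underlies anytime-valid inference (Ramdas et al., 2023). It persists with two indices if the data set is only ever enlarged, on the basis of what has already been seen (Mandelbaum and Vanderbei, 1981). It fails for the supremum over two indices (Cairoli, 1970). The recent refinements of Koolen et al. (2026) and de la Peña et al. (2026) concern one index.

We are not aware of earlier work on the question above, but several tools bear on it. A union bound over $n\le N$ gives $N/x$. Cairoli's inequality involves $E(\tilde I_{N,T}\log^+\tilde I_{N,T})$, which grows linearly in $N$ and is typically unbounded in $T$. The closest non-asymptotic method is that of Manole and Ramdas (2023), who combine reverse submartingales with a union bound over blocks. Adapted to $n^{-1}\log\sup_T\tilde I_{n,T}$, it yields the order of our upper bound, but with a larger constant and no converse. The closest asymptotic results are the approximations of Siegmund and Yakir (2000) and Chan and Lai (2006) for maxima of exponential-family and asymptotically Gaussian random fields.

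Our main inequality states that for iid individuals and $x\ge 4$,
$$P\big(\tilde I_{n,T}\ge x\text{ for some }n\le N,\ T\ge0\big)\le\frac{1+\log x\,\log N}{x}.\tag{1.1}$$
Its proof combines Doob's maximal identity in the direction of $T$ with a cycle lemma in the direction of $n$. We then show that the coefficient of $\log x\log N$ cannot be reduced for any iid comparison of distinct models in the class of MB. For all of these the probability is asymptotic to $1-\exp(-\log x\log N/x)$.

Section 2 formalizes the problem, and Section 3 collects the assumptions and preliminary results. Section 4 treats the iid set-up, which Section 5 illustrates. Section 6 treats the non-iid set-up, and Section 7 concludes. All proofs are in the supplement. None of them uses the theorems of MB.

## 2 Formalization of the problem in the SDE set-up when $n$ and $T$ are both free

### 2.1 Covariates and random effects

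For $i=1,2,\ldots$, let
$$dX_i(t)=\phi_{i,\xi^{(i)}}(t)\,b_{\beta^{(i)}}(t,X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad \phi_{i,\xi}(t)=\xi_0+\sum_{l=1}^p\xi_l\,g_l(z_{il}(t)).\tag{2.1}$$
Here the $W_i$ are independent Wiener processes, the $z_{il}$ are observed covariates, and $\sigma$ is known. Under model $j\in\{0,1\}$ the random effects $\theta^{(i)}=(\beta^{(i)},\xi^{(i)})$ are drawn independently from $\pi_j$. The two models may differ in their covariates and in the form of $b$.

Model 0 is true, and $P$ and $E$ refer to it. Fixed true parameters, as in MB, correspond to a point mass $\pi_0$. In the non-iid set-up $\pi_0$ may depend on $i$.

### 2.2 Form of the Bayes factor

With $f_{i,\theta,T}$ denoting the Girsanov likelihood of $X_i$ on $[0,T]$, put
$$I_{i,T}=\frac{\int f_{i,\theta,T}\,\pi_1(d\theta)}{\int f_{i,\theta,T}\,\pi_0(d\theta)},\qquad \tilde I_{n,T}=\prod_{i=1}^nI_{i,T},\qquad I_n^*=\sup_{T\ge0}\tilde I_{n,T}.$$
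The innovation representation (Liptser and Shiryaev, 2001, Chapter 7) gives
$$\log I_{i,T}=M_i(T)-\tfrac12Q_i(T),\qquad M_i(T)=\int_0^T\Delta_i\,d\hat W_i,\qquad Q_i(T)=\int_0^T\Delta_i^2\,dt.\tag{2.2}$$
Here $\hat W_i$ is a Wiener process under $P$, and $\Delta_i(t)$ is the difference between the posterior means of $\phi b/\sigma$ under the two models at time $t$.

### 2.3 The probability of misleading evidence

For $x>1$ and $1\le m\le N$, define
$$A_n(x)=\{\tilde I_{n,T}\ge x\text{ for some }T\ge0\},\qquad \alpha_{m,N}(x)=P\Big(\bigcup_{n=m}^NA_n(x)\Big),\qquad \alpha_N(x)=\alpha_{1,N}(x).$$
We write $y_+=\max(y,0)$, $y_-=\max(-y,0)$ and $H_N=\sum_{n\le N}1/n$.

## 3 Requisite assumptions and results

Let $v(t)=EQ_1(t)$ and $T_*=\inf\{t:v(t)>0\}$. We use the following assumptions.

**(H1)** The individuals are independent, and each $(I_{i,T})_{T\ge0}$ is a positive continuous martingale of the form (2.2).

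**(H2)** The processes $(I_{i,T})_{T\ge0}$, $i\ge1$, are identically distributed and are not identically equal to one.

**(H3)** We have $v(t)<\infty$ for some $t>T_*$, and for each $\lambda\in[-1,2]$,
$$\log EI_{1,t}^{\lambda}=\tfrac12\lambda(\lambda-1)v(t)+o(v(t))\qquad\text{as }t\downarrow T_*.$$

Assumption (H3) is needed only in Section 4.3. The next lemma gives sufficient conditions for it.

**Lemma 1.** *Given (H1) and (H2), each of the following implies (H3).*

*(a) $|\Delta_1|$ is bounded by a constant.*

*(b) $T_*=0$, $v(t)\ge t^r$ for some $r$ and all small $t$, and $E\exp\{c\sup_{t\le t_0}\Delta_1(t)^2\}<\infty$ for some $c,t_0>0$.*

**Remark 2.** Assumption (H2) allows covariates. They may be common to all individuals, or they may be iid realizations independent of the noise and of the random effects.

The models of MB satisfy (H1) and (a). Indeed, letting $T\to\infty$ in their assumption (H4″), with the other arguments fixed, shows that $b_\beta^2/\sigma^2$ is a continuous function of $\beta$ alone. Their parameter and covariate spaces are compact.

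Condition (b) covers drifts $\phi(t)(\beta_1+\beta_2X(t))$ with constant $\sigma$, bounded continuous covariates, a fixed initial value and compactly supported priors, provided the two prior means of the initial drift differ.

We shall repeatedly use the following fact. If $L$ is a nonnegative continuous local martingale and $\tau$ is a stopping time, then on $\{\tau<\infty\}$,
$$P(L_T\ge x\text{ for some }T\ge\tau\mid\mathcal F_\tau)\le\min(1,L_\tau/x),\quad\text{with equality if }L_T\to0\text{ a.s.}\tag{3.1}$$
The inequality is Ville's. The equality is Doob's maximal identity; see Nikeghbali and Yor (2006).

**Lemma 3.** *Assume (H1) and (H2), and let $\varrho=E\sqrt{I_{1,\infty}}$, where $I_{1,\infty}=\lim_TI_{1,T}$. Then $\varrho<1$, and for $x>1$,*
$$x^{-1}\big(1-\sqrt x\,\varrho^n\big)\le P(I_n^*>x)\le P(A_n(x))\le P(I_n^*\ge x)\le x^{-1}.$$

The next lemma is a form of the cycle lemma of Dvoretzky and Motzkin (1947) and Spitzer (1956). For $y\in\mathbb R^q$ let
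$$h(y)=\min_{1\le j\le q}(y_{q-j+1}+\cdots+y_q).$$
For $q\ge2$, let $h^\circ(y)$ be the same minimum taken over $1\le j\le q-1$.

**Lemma 4.** *Let $y^{(1)},\ldots,y^{(q)}$ be the cyclic rotations of $y$, and let $s=y_1+\cdots+y_q$.*

*(i) We have $\sum_rh(y^{(r)})_+\le s_+$.*

*(ii) If at least two of the numbers $h^\circ(y^{(r)})$ are positive, then $\sum_rh^\circ(y^{(r)})_+\le s$.*

The last lemma goes back to Hoeffding (1948); see also Dembo et al. (2001).

**Lemma 5.** *Let $F$ and $G$ be bounded functions of an iid sequence. Suppose that $F$ is symmetric in the first $n$ terms and that $G$ depends only on the first $k\le n$ terms. Then*
$$|\mathrm{Cov}(F,G)|\le\sqrt{k/n}\,\sqrt{\mathrm{Var}(F)\,\mathrm{Var}(G)}.$$

The lemmas are proved in Sections S-1 and S-2.

## 4 Misleading evidence in the iid set-up

### 4.1 The main inequality

**Theorem 6.** *Assume (H1) and (H2).*

*(i) If $4\le x_1\le x_2\le\cdots$ and $N\le\infty$, then*
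$$P\Big(\bigcup_{n\le N}A_n(x_n)\Big)\le\frac1{x_1}+\sum_{n=2}^N\frac{1-x_n^{-1/n}}{x_n}\le\frac1{x_1}+\sum_{n=2}^N\frac{\log x_n}{n\,x_n}.\tag{4.1}$$
*In particular, (1.1) holds.*

*(ii) For $x>1$ and $m\le N<\infty$,*
$$\alpha_{m,N}(x)\le\frac{2+\log N+\log x\,\log(N/m)}{x}.\tag{4.2}$$

The idea of the proof, which is in Section S-3, is as follows. Stop when the $n$-th product first reaches $x$, and suppose that the largest earlier product then equals $xe^{-h}$. By Doob's identity, this earlier product fails to reach $x$ with probability at most $h_+$. The stopping rule is symmetric in the $n$ individuals, so the cycle lemma bounds the average failure probability by $(\log x)/n$.

**Remark 7.** The proof uses only nonnegativity, not positivity, of the martingales. Theorem 6 therefore also holds for arbitrary iid nonnegative martingales in discrete time that start at one, and so for discretely observed SDEs. To see this, generate each step from a Brownian increment through its conditional quantile function, and interpolate by conditional expectations in the Brownian filtration (compare Heath, 1977). The resulting martingales are continuous, and the crossing events can only become larger.

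In discrete time (4.1) is an equality for $N=2$ and $x_1=x_2=x$ in the following example. Each step multiplies the martingale by $\sqrt x$ with probability $x^{-1/2}$, and by zero otherwise. Then $\alpha_2(x)=2x^{-1}-x^{-3/2}$.

Uncertainty about each individual's own covariates can be absorbed into $\pi_1$ at no cost. If instead all individuals share one unknown set of covariates, the Bayes factor is no longer a product. The next theorem, proved in Section S-4, covers this case.

**Theorem 8.** *Let $\varpi$ be a prior on a finite set, with entropy $\mathrm{Ent}(\varpi)=-\sum_\psi\varpi(\psi)\log\varpi(\psi)$. Suppose that the families $(I_{i,\cdot}(\psi))_\psi$ are iid in $i$ and satisfy (H1) for each $\psi$. Put $B_{n,T}=\sum_\psi\varpi(\psi)\prod_{i\le n}I_{i,T}(\psi)$. Then for $x\ge4$,*
$$P\big(B_{n,T}\ge x\text{ for some }n\le N,\ T\ge0\big)\le\frac{1+\{\log x+\mathrm{Ent}(\varpi)\}\log N}{x}.$$

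Thus averaging over all $2^p$ common covariate sets adds at most $p\log2$ to $\log x$.

### 4.2 A lower bound and a law of the iterated logarithm

No iid comparison avoids the growth in $N$.

**Theorem 9.** *Assume (H1) and (H2).*

*(i) If $I_{1,T}\to0$ almost surely, then $\alpha_N(x)\ge H_N/(H_N+4x)$ for all $N$ and all $x>1$.*

*(ii) If $x_n>1$ and $\sum_n1/(nx_n)=\infty$, then $\limsup_nI_n^*/x_n=\infty$ almost surely.*

**Corollary 10.** *Assume (H1) and (H2). If $x_n\ge4$ is nondecreasing and $\sum_n(\log x_n)/(nx_n)<\infty$, then $I_n^*/x_n\to0$ almost surely. Moreover,*
$$\limsup_{n\to\infty}\ \frac{\sup_{T\ge0}\log\tilde I_{n,T}}{\log\log n}=1\qquad\text{almost surely.}\tag{4.3}$$

The proofs are in Section S-5. By (4.3), almost every data set contains arbitrarily strong evidence for the false model at some $(n,T)$.

This is compatible with consistency. For fixed $t>T_*$ we have $E\sqrt{I_{1,t}}<1$ and
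$$P\Big(\sup_{T\ge t}\tilde I_{n,T}\ge y\Big)\le y^{-1/2}\big(E\sqrt{I_{1,t}}\big)^n,$$
so $\sup_{T\ge t}\tilde I_{n,T}$ tends to zero exponentially fast. Under (H3), the misleading values occur near the curve $n\,v(T)=2\log x$.

### 4.3 Exact asymptotics

The following converse to Theorem 6 is proved in Section S-6.

**Lemma 11.** *Assume (H1)–(H3). For every $\eta\in(0,1)$ there are constants $C_\eta$ and $x_\eta$ such that, whenever $x\ge x_\eta$, $m\ge(\log x)^2$ and $N\ge2m$,*
$$\alpha_{m,N}(x)\ge(1-\eta)L-C_\eta L^2,\qquad L=\frac{\log x\,\log(N/m)}{x}.$$

**Theorem 12.** *Assume (H1)–(H3).*

*(i) If $x\to\infty$ and $\log N/\log\log x\to\infty$, then*
$$\alpha_N(x)\sim1-\exp\Big(-\frac{\log x\,\log N}{x}\Big).$$

*(ii) For every $y>0$,*
$$P\Big(\max_{n\le N}\ \sup_{T\ge0}\tilde I_{n,T}\le y\,\log N\,\log\log N\Big)\to e^{-1/y}\qquad\text{as }N\to\infty.$$

*(iii) If $x_n\ge4$ is nondecreasing, then almost surely $\limsup_nI_n^*/x_n$ equals $0$ or $\infty$ according as*
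$$\sum_n\frac{\log x_n}{n\,x_n}$$
*converges or diverges.*

The proof is in Section S-7. The upper bound in (i) does not use (H3) and is uniform over all iid comparisons. Hence every comparison satisfying (H3) is asymptotically least favourable.

Part (ii) is an analogue of the theorem of Darling and Erdős (1956). The series in (iii) has the form of Chung's (1949) test for the Kolmogorov–Smirnov statistic.

## 5 Illustration with special cases

### 5.1 Constant drift-to-diffusion ratio

Consider the special case in Section 5 of MB, where $b_\beta/\sigma$ depends only on $\beta$. Take no covariates, and let both priors be point masses. Then $\Delta_i$ is a constant $\Delta$, which we take to be nonzero. The Kullback–Leibler rate is $\delta=\Delta^2/2$, and
$$\log\tilde I_{n,T}=\Delta\sum_{i\le n}W_i(T)-\delta nT.$$
The critical curve is $nT=(\log x)/\delta$.

By Brownian scaling, $\alpha_N(x)$ does not depend on $\delta$. If a minimum observation time $T_0$ is imposed, the probability of misleading evidence still increases to $\alpha_N(x)$ as $\delta\to0$. A minimum observation time therefore gives no protection against weak false effects.

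The table lists thresholds $x$ that keep $\alpha_N(x)$ at or below $0.05$. They apply to every iid comparison.

| $N$ | Union bound | Inequality (1.1) |
|---|---|---|
| $10^2$ | 2,000 | 612 |
| $10^3$ | 20,000 | 971 |
| $10^6$ | 20,000,000 | 2,140 |

### 5.2 Covariates with different onset times

Let model 0 be $dX_i=dW_i$, and let model 1 be
$$dX_i=\xi z_i(t)\,dt+dW_i,\qquad z_i(t)=\min\{1,(t-u_i)_+\},\tag{5.1}$$
where $\xi$ is fixed and the onset times $u_i\in[0,1]$ are distinct. Let $r_N$ be the number of $n\le N$ for which $u_n=\min_{i\le n}u_i$. We show in Section S-8 that
$$\alpha_N(x)\to1-(1-1/x)^{r_N}\qquad\text{as }\xi\to\infty.\tag{5.2}$$

If the $u_i$ are iid uniform, then (H2) holds and $Er_N=H_N$. Averaging (5.2) gives a limit of at most $H_N/x$. So the order of the bound in Theorem 9(i) cannot be improved either.

## 6 Misleading evidence in the non-iid set-up

Decreasing onset times in (5.1) give $r_N=N$. This is the worst case among all independent systems.

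**Theorem 13.** *Assume only (H1).*

*(i) For all $N$ and all $x>1$,*
$$\alpha_N(x)\le1-(1-1/x)^N.$$
*For each $N$ and $x$, the right side is the supremum of $\alpha_N(x)$ over the systems (5.1).*

*(ii) Suppose that the $N$ individuals are listed in a uniformly random order, independent of the data. Then (4.1), (4.2) and (1.1) hold, the probability being taken over the order as well.*

The proof is in Section S-8. The bound in (i) is the correction of Šidák (1967), although the $N$ statistics here are nested products.

## 7 Summary and discussion

For iid individuals, the freedom to choose $n\le N$ as well as $T$ multiplies Ville's bound by at most $1+\log x\log N$. All iid comparisons in the class of MB incur this full cost asymptotically, whatever their Kullback–Leibler rates. For heterogeneous individuals in a fixed order the cost can be linear in $N$, and a random order makes it logarithmic again.

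We have not determined the exact iid worst case for fixed $x$ and $N\ge3$, or the best constant in Theorem 9(i). Theorem 8 treats only a finite shared parameter, and continuous fixed effects remain to be studied.

---

# Supplementary Material

## S-1 Proof of Lemma 1

We drop the index $i=1$. For real $\mu$, the Cauchy–Schwarz inequality and the supermartingale property of $\exp(2\mu M-2\mu^2Q)$ give
$$EI_s^\mu\le\big\{Ee^{(2\mu^2-\mu)Q(s)}\big\}^{1/2}.$$
In both cases this is bounded for $s\le t$ when $t$ is close enough to $T_*$. Hence $\int I^\lambda dM$ is a square integrable martingale on $[0,t]$, and Itô's formula gives
$$EI_t^\lambda-1=\tfrac12\lambda(\lambda-1)\,E\int_0^tI_s^\lambda\,dQ(s).$$
Since $v(t)\to0$ as $t\downarrow T_*$, it suffices to prove that
$$E\int_0^t|I_s^\lambda-1|\,dQ(s)=o(v(t)).$$
Fix $\epsilon\in(0,1)$.

*Case (a).* Let $|\Delta|\le c_0$ and $\omega=c_0^2(t-T_*)$. Then $Q(t)\le\omega$, and we may assume $\omega\le1$. Let $\varsigma$ be the first time at which $|M|=\epsilon$, so that $P(\varsigma\le t)\le v(t)/\epsilon^2$.

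The integral up to $\varsigma$ contributes at most $(e^{2\epsilon+\omega}-1)v(t)$. For $s\le t$, $I_s^\lambda$ is at most a constant times the martingale $\exp\{\lambda M(s)-\lambda^2Q(s)/2\}$. Optional stopping therefore gives $E(1+I_s^\lambda;\varsigma\le s)\le CP(\varsigma\le t)$. So the integral after $\varsigma$ contributes at most $C\omega v(t)/\epsilon^2$. Let $t\downarrow T_*$ and then $\epsilon\downarrow0$.

*Case (b).* Let $\Gamma=\sup_{s\le t_0}\Delta(s)^2$. The expectation in question is at most
$$(e^{2\epsilon}-1)v(t)+\int_0^tE\big[(1+I_s^\lambda)\Gamma;\ |\log I_s|>\epsilon\big]ds.$$
Since $Q(s)\le s\Gamma$, the Burkholder–Davis–Gundy inequality gives $P(|\log I_s|>\epsilon)=O(s^q)$ for every $q$. By Cauchy–Schwarz the last integral is $o(t^r)$, and hence $o(v(t))$. Let $\epsilon\downarrow0$. ∎

## S-2 Proofs of Lemmas 3, 4 and 5

*Lemma 3.* We have $\varrho\le(EI_{1,\infty})^{1/2}\le1$, and $\varrho=1$ would force $I_{1,\infty}=1$ almost surely. Then $I_{1,T}\ge E(I_{1,\infty}\mid\mathcal F_T)=1$ while $EI_{1,T}=1$, contrary to (H2).

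Stopping $\tilde I_{n,\cdot}$ at level $x$ gives
$$1=xP(A_n(x))+E\big(\tilde I_{n,\infty};A_n(x)^c\big)\le xP(A_n(x))+\sqrt x\,\varrho^n.$$
Apply this at levels decreasing to $x$ for the lower bound. Apply (3.1) at levels increasing to $x$ for the upper bound. ∎

*Lemma 4.* Extend $y$ periodically, and define $s_k$ for $k\in\mathbb Z$ by $s_0=0$ and $s_k-s_{k-1}=y_k$. For the rotation ending in $y_r$, the quantities $h$ and $h^\circ$ are the minima of $s_r-s_{r-j}$ over $1\le j\le q$ and $1\le j\le q-1$ respectively.

Let $r_1<\cdots<r_d$ be the indices in $\{1,\ldots,q\}$ at which the relevant minimum is positive. We may assume $d\ge1$, and we put $r_0=r_d-q$. Every gap $r_l-r_{l-1}$ is at most $q$, and it is at most $q-1$ if $d\ge2$. In both parts of the lemma, the minimum at $r_l$ is therefore at most $s_{r_l}-s_{r_{l-1}}$. These differences sum to $s$. ∎

*Lemma 5.* Replacing $F$ by its conditional expectation given the first $n$ terms preserves the covariance and does not increase the variance. Let $\sigma_j^2$ be the variance of each component of order $j$ in the Hoeffding decomposition of this symmetric function. Then
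$$\mathrm{Var}\,E(F\mid\text{first }k\text{ terms})=\sum_{j\ge1}\binom kj\sigma_j^2\le\frac kn\sum_{j\ge1}\binom nj\sigma_j^2=\frac kn\mathrm{Var}(F).$$
The Cauchy–Schwarz inequality completes the proof. ∎

## S-3 Proof of Theorem 6

**Reduction to martingales that tend to zero.** Take independent Wiener processes $W_i'$, independent of the data. Replace $I_{i,\cdot}$ by the process
$$u\mapsto\begin{cases}I_{i,\,u/(1-u)},&0\le u<1,\\ I_{i,\infty}\exp\{W_i'(u-1)-(u-1)/2\},&u\ge1.\end{cases}$$
The new processes are iid, continuous and nonnegative, and they tend to zero. Each partial product, stopped on reaching a fixed level, is a bounded martingale in the joint filtration. The partial products are therefore local martingales.

Every crossing event has been enlarged, so it suffices to prove the theorem for the new processes. We keep the old notation for them. Equality now holds in (3.1) for each $\tilde I_{n,\cdot}$.

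**Part (i).** Fix $n\ge2$, and write $A_k=A_k(x_k)$ and $a=\log x_n$. Let $\tau$ be the first time at which $\tilde I_{n,\cdot}=x_n$. Then $A_n=\{\tau<\infty\}$ and $P(A_n)=1/x_n$.

On $A_n$ put $y_i=\log I_{i,\tau}$ for $i\le n$. These numbers are finite and sum to $a$. Consequently
$$\max_{1\le k<n}\tilde I_{k,\tau}=x_ne^{-h^\circ(y)}.$$
The smallest maximizing index $k$ is $\mathcal F_\tau$-measurable. By (3.1), the corresponding product reaches $x_n$ at or after time $\tau$ with conditional probability $e^{-h^\circ(y)_+}$. If it does, then $A_k$ occurs, because $x_k\le x_n$. Hence
$$P\Big(A_n\setminus\bigcup_{k<n}A_k\Big)\le E\big[1-e^{-h^\circ(y)_+};A_n\big].\tag{S.1}$$

The time $\tau$ is a symmetric function of the first $n$ processes, so $y$ is exchangeable conditionally on $A_n$. We may therefore replace the integrand in (S.1) by its average over rotations,
$$\frac1n\sum_{r=1}^n\big\{1-\exp(-h^\circ(y^{(r)})_+)\big\}.$$
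If at most one term is positive, this average is at most $1/n$. Otherwise Lemma 4(ii) and the concavity of $1-e^{-t}$ bound it by $1-e^{-a/n}$.

Since $(1-1/n)^{-n}\le4\le x_n$, we have $1/n\le1-x_n^{-1/n}$. So (S.1) is at most $(1-x_n^{-1/n})/x_n$. Summing over $n$ and adding $P(A_1)=1/x_1$ gives (4.1). Inequality (1.1) follows from $H_N-1\le\log N$.

**Part (ii).** Now all thresholds equal $x$. Fix $n$ with $m<n\le N$, and put $q=n-m$ and $s=y_{m+1}+\cdots+y_n$. Repeat the argument with $m\le k<n$, rotating only $y_{m+1},\ldots,y_n$. Using $1-e^{-t}\le t$ and Lemma 4(i), we get
$$P\Big(A_n\setminus\bigcup_{m\le k<n}A_k\Big)\le E\big[h(y_{m+1},\ldots,y_n)_+;A_n\big]\le q^{-1}E(s_+;A_n).$$

The variables $(y_i)_+$ are integrable by (3.1). Since $\sum_iy_i=a$, so are the $y_i$. Exchangeability then gives $E(s;A_n)=qa/(nx)$. Also
$$s_-=(\log\tilde I_{m,\tau}-a)_+\le(\log I_m^*-a)_+,$$
and the right side has mean at most $1/x$ by (3.1).

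As $s_+=s+s_-$, the probability above is at most $x^{-1}(a/n+1/q)$. Sum over $n$, add $P(A_m)=1/x$, and use $H_{N-m}\le1+\log N$. ∎

## S-4 Proof of Theorem 8

Make the reduction of Section S-3, using the same $W_i'$ for all $\psi$. Let $a=\log x$, let $\tau$ be the first time at which $B_{n,\cdot}=x$, and let $A_n=\{\tau<\infty\}$. On $A_n$ define
$$\Pi(\psi)=\frac{\varpi(\psi)}x\prod_{i\le n}I_{i,\tau}(\psi),\qquad D=\sum_\psi\Pi(\psi)\log\frac{\Pi(\psi)}{\varpi(\psi)},\qquad y_i=\sum_\psi\Pi(\psi)\log I_{i,\tau}(\psi).$$
The sums run over the support of the probability distribution $\Pi$, and $D\ge0$.

Jensen's inequality gives $\log B_{k,\tau}\ge y_1+\cdots+y_k-D$, with equality for $k=n$. Therefore $\sum_{i\le n}y_i=a+D$ and
$$\max_{1\le k<n}B_{k,\tau}\ge xe^{-h^\circ(y)}.$$
The quantities $\tau$, $\Pi$ and $D$ are symmetric in the first $n$ individuals. Since $a+D\ge1$, the rotation argument of Section S-3 gives
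$$P\Big(A_n\setminus\bigcup_{k<n}A_k\Big)\le n^{-1}E(a+D;A_n).$$

Optional stopping gives $E(\Pi(\psi);A_n)\le\varpi(\psi)/x$. Also $D\le-\sum_\psi\Pi(\psi)\log\varpi(\psi)$. Thus $E(D;A_n)\le\mathrm{Ent}(\varpi)/x$. Summing over $2\le n\le N$ and adding $P(A_1)=1/x$ proves the theorem. ∎

## S-5 Proofs of Theorem 9 and Corollary 10

*Theorem 9.* For any thresholds $x_n>1$, let $p_n=P(A_n(x_n))$ and
$$Z=\sum_{n=m}^Nn^{-1}\mathbf 1_{A_n(x_n)}.$$
Lemma 5 and the inequality $\sqrt{p_kp_n}\le(p_k+p_n)/2$ give
$$\mathrm{Var}(Z)\le\sum_{n=m}^N\frac{p_n}n\Big\{\sum_{k\le n}(kn)^{-1/2}+\sum_{k>n}n^{1/2}k^{-3/2}\Big\}\le4EZ.$$
By Cauchy–Schwarz,
$$P\Big(\bigcup_{n=m}^NA_n(x_n)\Big)\ge\frac{EZ}{EZ+4}.\tag{S.2}$$
In part (i), take $m=1$ and $x_n=x$. Then $p_n=1/x$, and (S.2) is the assertion.

For part (ii), the indices with $x_n>n$ contribute a finite amount to $\sum1/(nx_n)$. For all other large $n$, Lemma 3 gives $p_n\ge1/(2x_n)$. Hence $\sum p_n/n=\infty$. Letting $N\to\infty$ in (S.2) for each $m$ shows that $A_n(x_n)$ occurs infinitely often almost surely. The same argument applies to $Cx_n$ for every integer $C\geq1$. ∎

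*Corollary 10.* Convergence of the series forces $x_n\to\infty$. Fix $\epsilon\in(0,1)$, and apply (4.1) with $N=\infty$ to the thresholds $x_n'=\max(C,\epsilon x_n)$, where $C\ge4$.

The function $(\log x)/x$ decreases for $x\ge4$, so the bound tends to zero as $C\to\infty$ by dominated convergence. For each $C$ we have $x_n'=\epsilon x_n$ for all large $n$. Thus $\limsup_nI_n^*/x_n\le\epsilon$ almost surely, which proves the first assertion.

For (4.3), use $x_n=\max\{4,(\log n)^{1+\epsilon}\}$ in the first assertion and $x_n=\max(4,\log n)$ in Theorem 9(ii). ∎

## S-6 Proof of Lemma 11

We use a grid and a double sum, following the scheme of Pickands (1969). Write $a=\log x$ and $A_n=A_n(x)$. All limits are as $x\to\infty$, uniformly in indices that are at least $a^2$.

The function $v$ is continuous near $T_*$, vanishes at $T_*$, and is positive afterwards. For fixed $w>0$, let $t_n(w)$ be the first time at which $nv(t)=2wa$. Then $t_n(w)\to T_*$, so (H3) gives
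$$\log EI_{1,t_n(w)}^\lambda=\{\lambda(\lambda-1)w+o(1)\}\,a/n.\tag{S.3}$$
The maximal inequalities for submartingales and supermartingales give
$$\begin{aligned}P\Big(\sup_{T\le t}\tilde I_{n,T}\ge x\Big)&\le x^{-\lambda}(EI_{1,t}^\lambda)^n&&(\lambda\ge1),\\ P\Big(\sup_{T\ge t}\tilde I_{n,T}\ge x\Big)&\le x^{-\lambda}(EI_{1,t}^\lambda)^n&&(0<\lambda<1).\end{aligned}\tag{S.4}$$

**Step 1: pairs of crossings.** Let $k<n$ and $t=t_n(1/8)$. Let $\tau$ be the first time at which $\tilde I_{k,\cdot}$ or $\tilde I_{n,\cdot}$ equals $x$. Since $EI_{1,t}^2\ge1$, (S.3) and (S.4) with $\lambda=2$ give
$$P(\tau\le t)\le2x^{-7/4+o(1)}\le x^{-3/2}$$
for large $x$.

At time $\tau$ the larger of the two products equals $x$. If the smaller equals $y$, then by (3.1) its conditional probability of reaching $x$ is at most
$$y/x\le\sqrt{y/x}=x^{-1}\big(\tilde I_{k,\tau}\tilde I_{n,\tau}\big)^{1/2}.$$
The process $(\tilde I_{k,T}\tilde I_{n,T})^{1/2}=\tilde I_{k,T}\prod_{k<i\le n}I_{i,T}^{1/2}$ is a positive supermartingale. Hence
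$$P(A_k\cap A_n,\ \tau>t)\le x^{-1}\big(EI_{1,t}^{1/2}\big)^{n-k}=x^{-1}\exp\{-(\tfrac1{32}+o(1))\,a(1-k/n)\}.$$
For large $x$ we conclude that
$$P(A_k\cap A_n)\le2x^{-1}e^{-a(1-k/n)/40}.$$

Put $u=\log(n/k)$. If $u\le1$, then $1-k/n\ge u/2$. If $u>1$, then $1-k/n\ge1/2$, and Lemma 5 also gives $P(A_k\cap A_n)\le x^{-2}+x^{-1}e^{-u/2}$. In the second case we bound $\min(2e^{-a/80},e^{-u/2})$ by the geometric mean of its two arguments. In both cases,
$$P(A_k\cap A_n)\le x^{-2}+2x^{-1}\big(e^{-au/80}+e^{-a/160-u/4}\big).\tag{S.5}$$

**Step 2: neighbouring crossings.** Fix $\epsilon>0$. Let $\Sigma_l$ be a random walk started at zero with $N(-\epsilon,2\epsilon)$ steps, and put
$$\Sigma^*=\sup_{l\ge1}\Sigma_l,\qquad\nu(\epsilon)=E(1-e^{\Sigma^*})_+.$$
Fix $K$, and let $k<k_1<\cdots<k_K$ satisfy $a(k_l-k)/k\to l\epsilon$. We claim that
$$\liminf\ x\,P\Big(A_k\setminus\bigcup_{l=1}^KA_{k_l}\Big)\ge\nu(\epsilon).\tag{S.6}$$

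Fix $\gamma\in(0,1)$ and let $t_\pm=t_k(1\pm\gamma)$. Apply (S.3) and (S.4) with
$$(w,\lambda)=(1-\gamma,\ 1+\gamma/2)\qquad\text{and}\qquad(w,\lambda)=(1+\gamma,\ 1-\gamma/4).$$
In both cases
$$-\lambda+\lambda(\lambda-1)w=-1-(\lambda-1)(1-\lambda w)<-1.$$
Since $k_l/k\to1$, the probability that $\tilde I_{k_l,T}\ge x$ for some $l$ and some $T\notin[t_-,t_+]$ is $o(1/x)$.

Define
$$D_l(T)=\sum_{k<i\le k_l}\log I_{i,T},\qquad D^*=\max_{1\le l\le K}\ \sup_{t_-\le T\le t_+}D_l(T).$$
Then $D^*$ is independent of $I_k^*$. If $x<I_k^*<xe^{-D^*}$, then $A_k$ occurs and no $\tilde I_{k_l,\cdot}$ reaches $x$ during $[t_-,t_+]$. Condition on $D^*$ and apply Lemma 3, noting that $\sqrt x\,\varrho^k\to0$. This gives
$$x\,P\Big(A_k\setminus\bigcup_{l=1}^KA_{k_l}\Big)\ge E(1-e^{D^*})_+-o(1).$$

Set $D_0=0$. The increments $D_l(t_-)-D_{l-1}(t_-)$ are independent. By (S.3), their moment generating functions converge on $[-1,2]$ to $\exp\{\lambda(\lambda-1)(1-\gamma)\epsilon\}$. So $(D_l(t_-))_{l\le K}$ converges in law to the walk $\Sigma$ with $\epsilon$ replaced by $(1-\gamma)\epsilon$.

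The expected quadratic variation of $D_l$ over $[t_-,t_+]$ is
$$b_l=(k_l-k)\{v(t_+)-v(t_-)\}\to4\gamma l\epsilon.$$
By (2.2) and Doob's $L^2$ inequality,
$$E\sup_{t_-\le T\le t_+}|D_l(T)-D_l(t_-)|\le2\sqrt{b_l}+b_l/2.$$
The function $y\mapsto(1-e^y)_+$ is bounded, nonincreasing and 1-Lipschitz. Letting $x\to\infty$ and then $\gamma\to0$, we find that the left side of (S.6) is at least $E(1-\exp\max_{1\le l\le K}\Sigma_l)_+$. This is at least $\nu(\epsilon)$.

**Step 3: the constant.** Since $e^{\Sigma_l}$ is a martingale, Ville's inequality gives $E\Sigma^*_+\le1$. We have $\Sigma^*=\Sigma_1+\Sigma'_+$, where $\Sigma'$ is a copy of $\Sigma^*$. Taking expectations gives $E\Sigma^*_-=\epsilon$.

Furthermore $\Sigma_-^*\le|\Sigma_1|$, and $1-e^{-y}\ge e^{-c}y$ for $0\le y\le c$. For every $c>0$, therefore,
$$\nu(\epsilon)\ge e^{-c}\big\{\epsilon-E(|\Sigma_1|;|\Sigma_1|>c)\big\}\ge e^{-c}\big\{\epsilon-c^{-3}E\Sigma_1^4\big\}.$$
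Since $E\Sigma_1^4=O(\epsilon^2)$ and $c$ is arbitrary,
$$\liminf_{\epsilon\downarrow0}\nu(\epsilon)/\epsilon\ge1.\tag{S.7}$$

**Step 4: summation.** Let $n_j=\lceil me^{j\epsilon/a}\rceil$ and $G=\lfloor a\log(N/m)/\epsilon\rfloor$. Then $m\le n_j\le N$ for $0\le j<G$. Since $m\ge a^2$, we have $a(n_{j+l}-n_j)/n_j\to l\epsilon$ for fixed $l$, uniformly in $j$. For large $x$ we also have $\log(n_{j+l}/n_j)\ge l\epsilon/(2a)$ for all $j$ and $l$.

Decomposing according to the last grid point at which a crossing occurs gives
$$\alpha_{m,N}(x)\ge\sum_{j=0}^{G-1}\Big\{P\Big(A_{n_j}\setminus\bigcup_{l=1}^KA_{n_{j+l}}\Big)-\sum_{j+K<j'<G}P(A_{n_j}\cap A_{n_{j'}})\Big\}.$$
By (S.5) and (S.6), the right side is at least
$$\frac Gx\Big\{\nu(\epsilon)-o(1)-2\sum_{l>K}e^{-l\epsilon/160}-\frac{16a}\epsilon e^{-a/160}\Big\}-\frac{G^2}{x^2}.$$
Because $N\ge2m$, we have $(1-o(1))L/\epsilon\le G/x\le L/\epsilon$.

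By (S.7), choose $\epsilon$ so that $\nu(\epsilon)>(1-\eta/2)\epsilon$. Then choose $K$ large, and finally $x_\eta$ large. The lemma follows with $C_\eta=\epsilon^{-2}$. ∎

## S-7 Proof of Theorem 12

**Part (i).** Let $a=\log x$ and $\Lambda=(a\log N)/x$. By passing to subsequences, we may assume that $\Lambda\to\ell\in[0,\infty]$.

If $\ell=0$, then (1.1) gives $\alpha_N(x)\le(1+o(1))\Lambda$. Lemma 11 with $m=\lceil a^2\rceil$ gives the matching lower bound, since $\log(N/m)\sim\log N$.

Suppose that $0<\ell<\infty$, so that $\log N\sim\ell x/a$. Fix a large integer $J$. Put $N_j=\lfloor N^{j/J}\rfloor$ for $0\le j\le J$, and for $j\ge1$ put
$$m_j=\lceil a^2\rceil N_{j-1},\qquad U_j=\bigcup_{n=m_j}^{N_j}A_n(x).$$
By (4.2), $\alpha_{N_{j-1},m_j}(x)\to0$. Hence $1-\alpha_N(x)=P(\bigcap_jU_j^c)+o(1)$.

The event $U_j$ is symmetric in the first $m_j$ individuals, whereas $U_1,\ldots,U_{j-1}$ depend only on the first $N_{j-1}$. Repeated use of Lemma 5 gives
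$$1-\alpha_N(x)=\prod_{j=1}^J\{1-P(U_j)\}+o(1).$$
By (4.2) and Lemma 11,
$$(1-\eta)\frac\ell J-C_\eta\frac{\ell^2}{J^2}-o(1)\le P(U_j)\le\frac\ell J+o(1).$$
Let $x\to\infty$, then $J\to\infty$, and then $\eta\to0$. This yields $1-\alpha_N(x)\to e^{-\ell}$.

If $\ell=\infty$, the previous case and monotonicity in $N$ give $\alpha_N(x)\to1$.

**Part (ii).** Take $x=y\log N\log\log N$ in (i), so that $\Lambda\to1/y$. The limit is continuous in $y$, so strict and weak inequalities give the same limit.

**Part (iii).** The convergent case is Corollary 10, and the case of bounded $x_n$ follows from Theorem 9(ii). Suppose then that the series diverges and $x_n\to\infty$. Fix $C\ge1$, and put
$$y_j=Cx_{2^{j+1}},\qquad U_j=\bigcup_{n=2^j}^{2^{j+1}}A_n(y_j).$$
By Cauchy condensation, $\sum_j(\log y_j)/y_j=\infty$.

The indices with $(\log y_j)^2>2^j$ contribute a finite amount to this sum. For all other large $j$, Lemma 11 with $\eta=1/2$ gives $P(U_j)\ge(\log y_j)/(4y_j)$. Thus $\sum_jP(U_j)=\infty$.

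For $i<j$, Lemma 5 gives
$$\mathrm{Cov}(\mathbf 1_{U_i},\mathbf 1_{U_j})\le2^{-(j-i-1)/2}\sqrt{P(U_i)P(U_j)}.$$
So the variance of $\sum_{j\le J}\mathbf 1_{U_j}$ is at most a constant times its mean. By Chebyshev's inequality, infinitely many $U_j$ occur almost surely. Hence $\limsup_nI_n^*/x_n\ge C$ almost surely, and $C$ is arbitrary. ∎

## S-8 Proofs of (5.2) and Theorem 13

*Proof of (5.2).* In (5.1) the functions $Q_i(T)=\xi^2\int_0^Tz_i^2\,dt$ are deterministic. We may therefore realize all values of $\xi$ on one probability space by setting
$$I_{i,T}=Y_i(Q_i(T)),\qquad Y_i(s)=\exp\{W_i'(s)-s/2\},$$
with independent Wiener processes $W_i'$. The variables $\zeta_i=\sup_sY_i(s)$ are iid, and $P(\zeta_i\ge x)=1/x$ by (3.1). Clearly $I_1^*=\zeta_1$.

For $n\ge2$, let $\iota=\iota(n)$ be the index of the smallest of $u_1,\ldots,u_n$, and let $u'$ be the second smallest value. Up to time $u'$ we have $\tilde I_{n,T}=I_{\iota,T}$, and $Q_\iota(u')\to\infty$ as $\xi\to\infty$. After time $u'$,
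$$\tilde I_{n,T}\le\sup_{s\ge Q_\iota(u')}Y_\iota(s)\prod_{i\le n}\zeta_i,$$
and the right side tends to zero. So almost surely $I_n^*=\zeta_{\iota(n)}$ for all large $\xi$, and the supremum is attained. With $\iota(1)=1$, the index $\iota(n)$ takes $r_N$ distinct values for $n\le N$. This proves (5.2). ∎

*Proof of Theorem 13(i).* Let $\tau$ be the first time at which one of the first $N$ products equals $x$. Put
$$Z_n(T)=1-\tilde I_{n,T\wedge\tau}/x\in[0,1].$$
Each $Z_n$ is a martingale. For $k<n$, independence and (2.2) give
$$d\langle\tilde I_k,\tilde I_n\rangle_T=\tilde I_{k,T}\tilde I_{n,T}\sum_{i\le k}dQ_i(T)\ge0.$$

The function $(z_1,\ldots,z_N)\mapsto\prod_nz_n$ is linear in each coordinate, and its mixed second derivatives are nonnegative on $[0,1]^N$. By Itô's formula, $\prod_nZ_n$ is a bounded submartingale. Its limit is at most one and vanishes on $\{\tau<\infty\}$. Therefore
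$$P(\tau=\infty)\ge\prod_nZ_n(0)=(1-1/x)^N.$$
Sharpness follows from (5.2) with $u_1>\cdots>u_N$. ∎

*Proof of Theorem 13(ii).* Include the random order in $\mathcal F_0$. The relabelled processes are exchangeable, and their partial products are continuous martingales in a common filtration. These are the only properties used in Section S-3. ∎
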